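# A SHARP THRESHOLD ON THE SUBPROBLEM DIMENSION OF UNIT-STEP NONSMOOTH NEWTON METHODS FOR P-MATRIX LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**—Consider a P-matrix linear complementarity problem of order $n$ and a unit-step Newton method whose subproblems keep at most $d$ freely chosen complementarity conditions. If $n\le 2d+2$, there exist choices that solve the problem from any starting point within three iterations. If $n\ge 2d+3$, there is a strictly convex quadratic program on which no choices lead from the origin to the solution.

Nonsmooth Newton methods for affine variational inequalities turn most complementarity conditions into equations, guessed from the current iterate, and keep the others in a subproblem of lower dimension. Chen [1] proved that such methods terminate finitely whenever they converge to a *b*-regular solution; see [2,3] for related results. The assumption of convergence cannot simply be dropped. With unit steps and no condition kept, the method solves every P-matrix linear complementarity problem (LCP) of order $n\le2$ but can cycle for $n\ge3$ [4], even when the matrix is symmetric positive definite [5]. One remedy is a line search, for which [6] gives a lower bound of $n$ iterations under a class of step size rules. Another is to keep more conditions in the subproblem [5,7]. Curtis, Han and Robinson [5] obtain global convergence with unit steps in this way, but their guarantee allows the subproblem to grow into the whole problem.

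This note determines exactly how many conditions must be kept in the worst case when they may be chosen with full knowledge of the problem. For unit steps the answer is $\lfloor (n-1)/2\rfloor$. At this dimension, suitable choices finish in two or three iterations; below it, all choices may fail forever. The results just quoted on convergence and cycling are the case $d=0$, and we know of no earlier result of this kind for general $d$. The suitable choices are shown to exist, but no efficient way to find them is given. We also show that the bound of three iterations depends on accepting unit steps: a line search on the residual of the min equation can force $2^{n-d-2}$ iterations.

Let $f(x)=Mx+q$, where $M$ is a P-matrix of order $n$, that is, all its principal minors are positive. Every vector is then *b*-regular in the sense of [1]. The LCP asks for $x\ge0$ with $f(x)\ge0$ and $x^Tf(x)=0$. Its two formulations in [1] are

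$$H_1(x)=\min\{f(x),x\}=0,\qquad H_2(y)=f(y^+)+y^-=0,$$

where $y^+=\max\{y,0\}$ and $y^-=\min\{y,0\}$. In Formulation 1 the unknown is $z=x$, and we put $y=x-f(x)$. In Formulation 2 the unknown is $z=y$. In both cases $z^*$ denotes the solution, and the index sets are

$$\alpha=\{i:y_i>0\},\qquad \beta=\{i:y_i=0\},\qquad \gamma=\{i:y_i<0\}.$$

A partition $(\eta_1,\eta_2,\eta_3)$ of $N=\{1,\dots,n\}$ defines the subproblem

$$f_{\eta_1}(x)=0,\qquad \min\{f_{\eta_2}(x),x_{\eta_2}\}=0,\qquad x_{\eta_3}=0. \tag{1}$$

We call $|\eta_2|$ its *dimension*.

**ALGORITHM 1.**

Step 0. *(Initialization) Fix an integer $d\ge0$ and a vector $z^0$. Set $k=0$.*

Step 1. *(Subproblem) Choose any partition such that*

$$\eta_1\subseteq\alpha^k\cup\beta^k,\qquad |\eta_2|\le d,\qquad \eta_3\subseteq\beta^k\cup\gamma^k, \tag{2}$$

*and let $\bar x$ solve (1). Put $\bar z^k=\bar x$ in Formulation 1 and $\bar z^k=\bar x-f(\bar x)$ in Formulation 2.*

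Step 2. *(Step Size) Choose $\lambda^k\in(0,1]$ and put $z^{k+1}=(1-\lambda^k)z^k+\lambda^k\bar z^k$.*

Step 3. *(Termination) Stop if $z^{k+1}=z^*$. Otherwise increase $k$ and return to Step 1.*

A *run* is any sequence of such choices, and it has *unit steps* if every $\lambda^k$ is $1$. Subproblems 1 and 2 of [1] correspond to $\eta_2\subseteq\beta^k$. Here $\eta_2$ may contain any indices and may change completely between iterations.

We use the following standard facts [8]. An LCP with a P-matrix has exactly one solution. Positive definite matrices are P-matrices, and so are the principal submatrices and principal pivot transforms of a P-matrix. Finally, if $M$ is a P-matrix and $x\ne0$, then $x_i(Mx)_i>0$ for some $i$.

In particular, eliminating $x_{\eta_1}$ reduces (1) to a P-matrix LCP of order $|\eta_2|$, so (1) has a unique solution. For $B\subseteq N$, define the *basic point* $x(B)$ by $f_B(x)=0$ and $x_{N\setminus B}=0$, and put $y(B)=x(B)-f(x(B))$. The point $x(B)$ solves (1) whenever

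$$\eta_1\subseteq B\subseteq\eta_1\cup\eta_2,\qquad y_{\eta_2\cap B}(B)\ge0,\qquad y_{\eta_2\setminus B}(B)\le0, \tag{3}$$

and some $B$ always satisfies (3). Call $q$ *nondegenerate* if no $y(B)$ has a zero component. This holds outside finitely many hyperplanes, and it makes the set $B$ in (3) unique.

For two basic points $x=x(B)$ and $x'=x(B')$, the product $(x_i-x_i')(f_i(x)-f_i(x'))$ equals $y_i(B)y_i(B')$ on the symmetric difference $B\triangle B'$ and vanishes elsewhere. Hence

$$x(B)\ne x(B')\quad\Longrightarrow\quad y_i(B)\,y_i(B')>0\ \text{ for some } i\in B\triangle B'. \tag{4}$$

A principal pivot on $\sigma\subseteq N$ exchanges $x_i$ and $f_i$ for $i\in\sigma$. It reverses the sign of $y_\sigma$ and interchanges $\eta_1$ and $\eta_3$ on $\sigma$. It therefore maps unit-step runs to unit-step runs with the same sets $\eta_2$.

We begin with the upper bound. The proof uses the combinatorial view of P-matrix LCPs due to Stickney and Watson [9], a partition of a cube into subcubes of the kind studied in [10], and a standard degree argument for multilinear polynomials. Its last step adapts the argument that excludes cycles of length two when $d=0$ [11].

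**THEOREM 1.** *Let $M$ be a P-matrix of order $n\le2d+2$. For every $q$ and $z^0$, some unit-step run of Algorithm 1 reaches $z^*$ within three iterations. If $n\le2d+1$, two iterations suffice.*

PROOF. We first reduce to the nondegenerate case. Replace the zero components of $y^0$ by $-1$, which only restricts the first choice in (2). Replace $q$ by a nondegenerate vector so close to it that every nonzero $y_i(B)$ keeps its sign. If (3) holds for the perturbed problem, it holds for the original one. A partition allowed at the perturbed $y(B)$ is also allowed at the original $y(B)$. Thus a sequence of basic points leading to the perturbed solution gives one leading to the original solution.

After a principal pivot we may further assume that $x^*=x(\emptyset)=0$, so that $q>0$. If the current set $\alpha$ has at most $d$ elements, the choice $\eta_2=\alpha$ gives $x^*$. For the other case we prove the following claim.

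*If $|\alpha|>d$, there is a choice of $\eta_2\subseteq\alpha$ with $|\eta_2|\le d$ after which $y$ is negative on at least $d+1$ indices of $\alpha$.*

For $U\subseteq\alpha$ of any size, let $B(U)$ be the unique set satisfying (3) for the partition $(\alpha\setminus U,U,\gamma)$. For $B\subseteq\alpha$ put

$$V(B)=\alpha\setminus B,\qquad S(B)=\{i\in B:y_i(B)<0\},$$

and call $B$ *eligible* if $y(B)$ is negative on $V(B)$. By (3),

$$B(U)=B\quad\Longleftrightarrow\quad B\text{ is eligible and }\ V(B)\subseteq U\subseteq\alpha\setminus S(B). \tag{5}$$

Consider the multilinear polynomial in the variables $t_i$, $i\in\alpha$,

$$p(t)=1-\sum_{\substack{B\ \text{eligible}\\ |V(B)|\le d}}\ \prod_{i\in V(B)}t_i\prod_{i\in S(B)}(1-t_i).$$

By (5), its value at the indicator vector of $U$ is $0$ if $|V(B(U))|\le d$ and is $1$ otherwise. In particular, the value is $0$ whenever $|U|\le d$. At $U=\alpha$ the value is $1$, because $B(\alpha)=\emptyset$ and $|\alpha|>d$. So $p$ is not the zero polynomial.

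Take a monomial of $p$ whose set $U$ of variables is minimal under inclusion. The value of $p$ at the indicator vector of $U$ is the nonzero coefficient of this monomial, so $|U|>d$. Some product in the sum therefore has degree greater than $d$. In other words, some eligible $B$ satisfies

$$|V(B)|\le d,\qquad |V(B)|+|S(B)|\ge d+1.$$

By (5), the choice $\eta_2=V(B)$ produces $y(B)$, which is negative on $V(B)\cup S(B)$. This proves the claim.

Consequently the first iteration can either reach $x^*$ or achieve $|\alpha^1|\le n-d-1$. If $|\alpha^1|\le d$, which is automatic when $n\le2d+1$, the second iteration reaches $x^*$.

It remains to treat $n=2d+2$ and $|\alpha^1|=d+1$. A second use of the claim gives $\alpha^2\subseteq N\setminus\alpha^1$. If equality held, $y^1$ and $y^2$ would have opposite signs in every component. Both come from basic points, so this contradicts (4). Hence $|\alpha^2|\le d$, and the third iteration reaches $x^*$. ∎

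Theorem 1 is an existence statement. A polynomial-time rule for finding its two partitions when $d=\lfloor n/2\rfloor$ would, by recursion, solve all rational P-matrix LCPs in polynomial time. Whether they can be so solved is a well-known open question; see [12].

We turn to the lower bound. Let $n=2\ell+1$, arrange the indices on a circle, and write

$$W_i=\{i+1,\dots,i+\ell\}\pmod n.$$

For $i\ne j$, exactly one of $j\in W_i$ and $i\in W_j$ holds. The following sign pattern traps the algorithm.

**CONDITION A.** *For every $i$ and every $B$ with $i\in B\subseteq\{i\}\cup W_i$, the vector $y(B)$ is positive on $W_i$ and negative elsewhere.*

**THEOREM 2.** *Suppose that $M$ is a P-matrix, $q>0$, and Condition A holds. Let $y^k$ be positive on $W_i$ and negative elsewhere, and take a unit step with a set $\eta_2$ of any size. If $W_i\subseteq\eta_2$, then $z^{k+1}=z^*$. Otherwise $y^{k+1}$ is positive on some $W_j$ and negative elsewhere. In particular, if $d<\ell$, no unit-step run from $z^k$ converges to $z^*$.*

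PROOF. By (2), $\eta_1=W_i\setminus\eta_2$. If this set is empty, $x^*=0$ solves (1). Otherwise let $j$ be its first element in the order $i+1,\dots,i+\ell$, and put

$$B=\eta_1\cup(\eta_2\cap W_j).$$

Then $j\in B\subseteq\{j\}\cup W_j$, so $y(B)$ is positive on $W_j$ and negative elsewhere. Since $\eta_2\cap B=\eta_2\cap W_j$, relation (3) holds and $y^{k+1}=y(B)$. If $d<\ell$, this second case occurs at every iteration. The subsequent iterates then lie in a finite set that does not contain $z^*$. ∎

We now construct a matrix that satisfies Condition A and becomes symmetric after a principal pivot. Split the circle into two blocks,

$$I=\{1,\dots,\ell+1\},\qquad J=\{\ell+2,\dots,2\ell+1\}.$$

Let $h_i$ be the position of $i$ in its block, so $h_i=i$ on $I$ and $h_i=i-\ell-1$ on $J$. Put $\theta(t)=t(2n-t)$. Given $\delta\ge0$, define a matrix $A$ by $A_{ii}=h_i$ and, for $j\in W_i$, by

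$$\begin{array}{llll}
A_{ji}=h_i+\delta c_{ji}, & A_{ij}=A_{ji}, & c_{ji}=\theta(h_j)-\theta(h_i), & \text{if } i,j \text{ lie in the same block},\\[2pt]
A_{ji}=h_i+\delta c_{ji}, & A_{ij}=-A_{ji}, & c_{ji}=\theta(h_j)+3n^2, & \text{otherwise}.
\end{array}$$

Below, $e$ is a vector of ones and $e_i$ is a coordinate vector.

**PROPOSITION 1.** *For all sufficiently small $\delta>0$, the matrix $A$ is positive definite, and the LCP with $f(x)=Ax+e$ satisfies Condition A.*

PROOF. Within a block, $j\in W_i$ is equivalent to $h_j>h_i$. At $\delta=0$ the two diagonal blocks therefore have entries $\min\{h_i,h_j\}$. Each equals $LL^T$ for a lower triangular matrix $L$ of ones, so each is positive definite. The off-diagonal blocks cancel in $A+A^T$. Hence $A$ is positive definite for small $\delta\ge0$.

There are finitely many pairs $(i,B)$ in Condition A, so we may fix one. Put $c_i=0$ and $c_j=c_{ji}$ for $j\in B\setminus\{i\}$, and let $v$ solve $A_{BB}v=c$. Column $i$ of $A_{BB}$ is $h_ie+\delta c$. It follows that

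$$x_B(B)=\frac{\delta v-e_i}{h_i}. \tag{6}$$

As $\delta\to0$, the vector $v$ converges and $x(B)\to-e_i/h_i$. Thus $y_i(B)<0$ for small $\delta$.

If $j\notin\{i\}\cup W_i$, then $i\in W_j$. At $\delta=0$ the entry $A_{ji}$ is then either $-h_j$, or $h_j$ with $h_j<h_i$. In both cases $y_j(B)=A_{ji}/h_i-1<0$ at $\delta=0$, and the sign persists for small $\delta$.

It remains to prove positivity on $W_i$. We show that at $\delta=0$,

$$v_j>0\qquad\text{for all } j\in B\setminus\{i\}. \tag{7}$$

Let $B_1$ be the part of $B$ in the block of $i$, and let $B_2=B\setminus B_1$. The arc $\{i\}\cup W_i$ consists of a final segment of the block of $i$, followed by a possibly empty initial segment of the other block. Hence $i$ is the first element of $B_1$, and $l\in W_j$ for all $j\in B_1$ and $l\in B_2$. For such pairs, $A_{lj}=h_j$ and $A_{jl}=-h_j$.

Put $s=\sum_{l\in B_2}v_l$ and define two piecewise linear functions,

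$$\varphi(t)=\sum_{l\in B_1}v_l\min\{t,h_l\}-st,\qquad
\psi(t)=\sum_{l\in B_1}h_lv_l+\sum_{l\in B_2}v_l\min\{t,h_l\}.$$

The system $A_{BB}v=c$ reads

$$\varphi(h_j)=c_j\quad(j\in B_1),\qquad \psi(h_j)=c_j\quad(j\in B_2). \tag{8}$$

Each $v_j$ is the decrease in slope of the corresponding function at the node $h_j$. By (8), the slope of either function between two of its consecutive nodes $h<h'$ is the chord slope $2n-h-h'$ of $\theta$. These slopes lie in $(0,2n)$ and strictly decrease from left to right.

Suppose that $B_2\neq\emptyset$. Let $a$ be the last element of $B_1$ and $b$ the first element of $B_2$. Subtracting the equations for $a$ and $b$ in (8) gives

$$s=\frac{c_b-c_a}{h_a+h_b}\ge\frac{3n^2-n^2}{n}=2n.$$

The successive slopes of $\psi$ are $s$, then the chord slopes, then $0$. They strictly decrease, which proves (7) on $B_2$.

Whether or not $B_2$ is empty, we have $s\ge0$. To the right of $h_i$, the successive slopes of $\varphi$ are the chord slopes and then $-s$. These also strictly decrease, which proves (7) on $B_1\setminus\{i\}$.

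By (6), (7) and continuity, $y_j(B)>0$ for $j\in B\setminus\{i\}$ and small $\delta>0$. Finally, let $j\in W_i\setminus B$. The same conclusion for $B'=B\cup\{j\}$ gives $x_j(B')=y_j(B')>0$. Thus $x(B')\ne x(B)$, and (4) yields $y_j(B)>0$. ∎

**COROLLARY 1.** *If $n\ge2d+3$, there is a rational LCP of order $n$ with a symmetric positive definite matrix and a strictly complementary solution on which no unit-step run of Algorithm 1 from $x^0=0$ converges to the solution. In Formulation 2 the same holds from the corresponding point $y^0=-q$.*

PROOF. First let $n=2d+3$, so that $\ell=d+1$. Take a small rational $\delta>0$ and write

$$A=\begin{pmatrix}P&-C^T\\ C&Q\end{pmatrix},$$

where $P$ and $Q$ are symmetric positive definite. The principal pivot on $I$ turns the LCP of Proposition 1 into the one with

$$M=\begin{pmatrix}P^{-1}&P^{-1}C^T\\ CP^{-1}&Q+CP^{-1}C^T\end{pmatrix},\qquad
q=\begin{pmatrix}-P^{-1}e\\ e-CP^{-1}e\end{pmatrix}.$$

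This matrix is symmetric. It is positive definite because $P^{-1}$ and its Schur complement $Q$ are. The solution is $x^*=(e,0)$, with $f(x^*)=(0,e)$.

Before the pivot, the new origin is the basic point with $B=I=\{1\}\cup W_1$. By Condition A, its vector $y$ is positive on $W_1$ and negative elsewhere, so Theorem 2 applies.

For larger $n$, append independent variables with $f_j(x)=x_j+1$. At most $d$ of the original indices belong to $\eta_2$ at each iteration, so the conclusion is unchanged. ∎

This LCP is the optimality system of the strictly convex program $\min\{\frac12x^TMx+q^Tx:x\ge0\}$. The argument uses only finitely many strict sign conditions, so the failure survives all sufficiently small perturbations of $M$ and $q$.

The example also shows that the choice of $\eta_2$ matters above the threshold. Use the problem of order $n=2\ell+1$, let $\ell\le d<n$, and draw $\eta_2$ independently and uniformly among the sets of size $d$. By Theorem 2, each unit step terminates with probability

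$$\prod_{j=0}^{n-d-1}\frac{\ell+1-j}{2\ell+1-j}\le2^{-(n-d-1)}.$$

The expected number of iterations is thus at least $2^{n-d-1}$.

We can now give the exact worst case. Let $K(n,d)$ be the least $K$ such that, for every P-matrix LCP of order $n$ and every starting point, some unit-step run reaches the solution within $K$ iterations. Put $K(n,d)=\infty$ if there is no such number.

**COROLLARY 2.** *In either formulation,*

$$K(n,d)=\begin{cases}1,& n\le d,\\ 2,& d<n\le2d+1,\\ 3,& n=2d+2,\\ \infty,& n\ge2d+3.\end{cases}$$

*The values are the same if only symmetric positive definite matrices are admitted.*

PROOF. If $n\le d$, take $\eta_2=N$. In view of Theorem 1 and Corollary 1, only the lower bounds $2$ and $3$ remain.

Let $P=A_{II}$ come from Proposition 1 with $\ell=n-1$, and consider $f(x)=2Px+e$ on $R^n$. Passing to this principal submatrix and doubling it do not change the signs of $y_I(B)$ for $B\subseteq I$. Hence, if $B$ has least element $j$, then $y(B)$ is positive on $\{j+1,\dots,n\}$ and negative elsewhere. Such a point is not the solution in either formulation. For $j<n$ this follows from $y_n>0$. For $j=n$ we have $x_n=y_n=-1/(2n)$, whereas $x^*=0$ and $y^*=-e$.

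Start at $x^0=-2e$, where $y^0=4Pe-3e>0$. Suppose that $\alpha^k$ is a final segment of $N$ with more than $d$ elements. Then $\eta_1\ne\emptyset$, and its least element $j$ is among the first $d+1$ elements of $\alpha^k$. As in Theorem 2, the set $B=\{j,\dots,n\}$ satisfies (3). Hence $z^{k+1}\ne z^*$, and $\alpha^{k+1}$ is a final segment with at least $|\alpha^k|-d-1$ elements. Thus $z^1\ne z^*$ if $n>d$, and $z^2\ne z^*$ if $n\ge2d+2$. ∎

The early steps in Theorem 1 need not decrease the residual. The next result shows that insisting on a decrease can be very costly, even above the threshold. Its proof confines the iterates to the exponentially long parametric path of Murty [13] and Fathi [14]. We derive the property of that path that is needed.

**THEOREM 3.** *If $n\ge d+3$, there are a symmetric positive definite LCP of order $n$ and a point $x^0$ with the following property. In Formulation 1, every run of Algorithm 1 that satisfies $\|H_1(x^k)\|_2\le\|H_1(x^0)\|_2$ for all $k$ needs at least $2^{n-d-2}$ iterations to reach the solution.*

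PROOF. For each $\nu\ge1$ there are a symmetric positive definite matrix $F$ of order $\nu$, a vector $r$, and $2^\nu$ values of $t$ at which the LCP with function $Fx+r-te$ has strictly complementary solutions with distinct supports. For $\nu=1$, take $F=1$, $r=0$ and $t=\pm1$. Given $F'$ and $r'$ for $\nu-1$, put

$$F=\begin{pmatrix}1&2e^T\\2e&F'+4ee^T\end{pmatrix},\qquad r=\begin{pmatrix}r_1\\r'\end{pmatrix}.$$

Choose $r_1$ so large that $a=r_1-\tau-2e^Tx'>0$ for each of the previous parameter values $\tau$ and its solution $x'$. Substitution shows that $(0,x')$ is a strictly complementary solution at $t=\tau+4e^Tx'$, and that $(a,x')$ is one at $t=2r_1-\tau$. Uniqueness of solutions makes all these values of $t$ distinct. This completes the induction.

Take $\nu=n-d-2$ and $T=2^\nu$. After a shift of $t$, the parameter values satisfy $t_1<\dots<t_T<-1$. Enlarge $F$ by an identity block of order $d+1$, and enlarge $r$ by $d+1$ entries equal to $-1$. Write $w=Fx+r-te$, let $x(t)\in R^{n-1}$ solve the enlarged LCP, and let $\Gamma=\{(t,x(t)):t\in R\}$. On $\Gamma$, each appended index $j$ satisfies

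$$x_j=0<w_j\quad\text{for } t\le t_T,\qquad x_j>0\quad\text{for } t\ge0. \tag{9}$$

Fix $t_0<t_1$ and $\mu>e^TF^{-1}e$. Choose $\rho$ so that $w_0=\mu t-e^Tx+\rho$ is positive on $\Gamma$ for $t_0\le t\le0$. The map $(t,x)\mapsto(w_0,w)$ defines a symmetric positive definite LCP of order $n$ with solution $(0,x(0))$. A small perturbation of $(\rho,r)$ makes it nondegenerate and preserves all the stated properties.

For $\varepsilon>0$, replace the complementary pair $(t,w_0)$ by $(\varepsilon t,w_0/\varepsilon)$. The matrix remains symmetric positive definite. We continue to describe points by $(t,x)$, so that the basic points do not depend on $\varepsilon$. The residual is

$$H_1=\big(\min\{\varepsilon t,w_0/\varepsilon\},\ \min\{x,w\}\big).$$

Start at $(t_0,x(t_0))$, where its norm is $\varepsilon|t_0|$. We show that the theorem holds for all small $\varepsilon$.

Otherwise, along a sequence $\varepsilon\to0$, there are runs that obey the residual bound and finish in $K<T$ iterations. Pass to a subsequence on which $K$, the partitions and the subproblem solutions $\bar p^k$ are constant, and on which each step size has a limit $\lambda^k\in[0,1]$. The iterates then have limits $p^k$ with

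$$p^{k+1}=(1-\lambda^k)p^k+\lambda^k\bar p^k.$$

The residual bound gives $p^k\in\Gamma$ and $\tau_k\ge t_0$, where $\tau_k$ is the $t$-coordinate of $p^k$. We claim that if $\tau_k\le t_T$, then the closed interval between $\tau_k$ and $\tau_{k+1}$ contains at most one of $t_1,\dots,t_T$. This is clear if $\lambda^k=0$.

The case $\lambda^k=1$ cannot occur. By (9), all $d+1$ appended indices belong to $\gamma^k$ for small $\varepsilon$. One of them therefore belongs to $\eta_3$, and its coordinate in $\bar p^k$ is zero. If $\bar p^k=p^{k+1}\in\Gamma$, then (9) gives $t_0\le\tau_{k+1}<0$. Both $t$ and $w_0$ are nonzero there, which is impossible at a basic point.

Now let $0<\lambda^k<1$, and let $B$ be the support of the $x$-part of $\bar p^k$. By nondegeneracy, at $\bar p^k$ we have $w_i=0$ for $i\in B$ and $w_i\ne0$ for the other indices of $x$. If $i\in B$ and $w_i>0$ at $p^k$, then $x_i=0$ at $p^k$. This gives $x_i\ne0$ and $w_i>0$ at $p^{k+1}$, contrary to $p^{k+1}\in\Gamma$. Hence $w_B=0$ at both $p^k$ and $p^{k+1}$. In the same way, $x_i=0$ at both points for $i\notin B$. The segment joining them thus lies in $\Gamma$, and each strictly complementary point on it has support $B$. This proves the claim.

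Since $\tau_0=t_0<t_1$, induction gives $\tau_k<t_{k+1}$ for all $k\le K$. In particular $\tau_K<0$, whereas the solution has $t=0$. This is a contradiction. ∎

For $n\ge5$ and $d=\lfloor n/2\rfloor$, this problem can therefore be solved with two unit steps, while every run that decreases $\|H_1\|_2$ takes at least $2^{\lceil n/2\rceil-2}$ iterations.

Finally, consider the affine variational inequality defined by $f$ on $\{x:g(x)\le0,\ h(x)=0\}$, with $m$ inequalities and corresponding multipliers $u$. Its subproblem in [1] is the Karush–Kuhn–Tucker system with $g_{\eta_1}(x)=0$, $u_{\eta_3}=0$, and complementarity kept on $\eta_2$. Algorithm 1 applies with the index sets given by the signs of $u+g(x)$ in Formulation 1 and of the Minty variable in Formulation 2.

**COROLLARY 3.** *Consider affine variational inequalities with $m$ inequalities in which $\nabla f$ is positive definite and the rows of $\nabla g$ and $\nabla h$ together are linearly independent. For this class, the worst-case number of iterations of the best unit-step run is $K(m,d)$. It is finite if and only if $d\ge\lfloor(m-1)/2\rfloor$.*

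PROOF. Eliminating $x$ and the equality multipliers gives $-g(x)=Mu+q$ and turns the subproblem into (1). For the homogeneous system, $u^TMu=x^T\nabla f\,x$, and linear independence gives $x\ne0$ when $u\ne0$. Thus $M$ is positive definite. The starting point enters a unit-step run only through its index sets, so the upper bounds of Corollary 2 apply. The lower bounds follow by taking $g(x)=-x$ in the symmetric examples above. ∎
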